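\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,enumerate,geometry}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\par {\bf Proof:}\;}
\newcommand{\epf}{$\qquad \Box$}
\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\title{Memory Needed to Navigate a Mobile Robot through an Unknown 3D Tunnel under Small Worst-Case Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
We study a mobile robot that has to get through an unknown 3D tunnel while seeing only the nearby part of the wall. Inspection of pipelines and mines and exploration of flooded caves lead to this task. In the plane it has a well-known solution, which is to keep the wall on the right. That rule needs no map and no marks, and small errors do not upset it.

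Matveev and Savkin \cite{MS} sought a similar reflex in space. They defined a tunnel as a surface fibred by closed curves, the meridians. They showed that a direction of advancement can be read from a small patch of the wall if the tunnel is \emph{regular}, i.e., if the direction of least curvature is uniformly transversal to the meridians. The associated control law is given in \cite{MMS}. Other methods steer by observed cross-sections of the tunnel \cite{ES} or treat planar chains of pipes \cite{KKB}. It remains to ask whether a better reflex, perhaps with a few logical modes and better instruments, could cope with every tunnel.

We show that the answer is negative for deterministic controllers, as soon as errors of any fixed positive size have to be tolerated, and we estimate the memory that is needed instead. The errors are bounded and otherwise arbitrary, the wall is sensed within a finite range, and no marks are used. The results are as follows.
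\begin{itemize}
\item Every deterministic controller with finite memory can be trapped in some tunnel, even if it has a compass and a global positioning system. The trap is made of round pipes, elbows, T-junctions and caps. It has long dead ends but no loops.
\item For such pipe tunnels with at most $N$ caps per side branch, a deterministic robot with a compass and no positioning needs $\Theta(\log N)$ bits. The upper bound assumes that a whole junction fits in the sensing range. A constant number of bits is enough if there are no errors, or if the pipes lie in a horizontal plane.
\item With positioning, $O(\log^2L)$ bits suffice to advance a distance $L$ in an arbitrary tunnel of sufficient clearance.
\item A randomized controller with finite memory and no positioning needs exponential expected time in some narrow tunnels, provided that its view of the wall is also subject to small errors.
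\end{itemize}

The classical traps for finite automata \cite{Bud,BS} rely on loops, which tunnels lack. A tree is explored with constant memory if the exits of each node are numbered in the same way at every visit \cite{DFKP}. Withholding such information is known to weaken walking automata \cite{KS,BFUW}. In our setting nothing is withheld: the robot sees the whole junction and can name its exits by compass. The obstruction is geometric. In space, the two branches of a junction can be exchanged by a continuous rotation, so no way of ordering them survives small errors.

That a discrete decision about a continuous input has ties is Lamport's Buridan principle \cite{Lam}. In control it is overcome by hysteresis with a few modes \cite{SMTT}. Our point is that ties can be nested so as to exhaust any number of modes. The lower bounds use the idea of passing to an input that lets the fewest states through, which goes back to Sipser \cite{Sip}. The upper bounds adapt Horton--Strahler pruning \cite{Str} and Savitch's recursion \cite{Sav}.

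Sections~\ref{sec.env} and \ref{sec.ass} describe the tunnels and the robot. Section~\ref{sec.main} states the results. Section~\ref{sec.tech} collects technical facts, and Sections~\ref{sec.p1}--\ref{sec.p3} contain the proofs of the three theorems.

We use the following notation:
\begin{itemize}
\item $\|\cdot\|$, Euclidean norm or operator norm; $|I|$, number of elements of a set $I$;
\item $S$, wall of the tunnel; $d(\bp)$, distance from a point $\bp$ to $S$;
\item $g=(\bp,\Omega)\in\br^3\times SO(3)$, pose of the robot, i.e., its position and attitude;
\item $\max\{\|\bp-\bp'\|,\|\Omega-\Omega'\|\}$, distance between two poses;
\item $\rho$, sensing range; $\ve$, error bound; $m$, number of values of the memory;
\item $C$, a positive constant, which may differ from place to place.
\end{itemize}

\section{Tunnel environment}
\label{sec.env}
We need only the tunnels of \cite[Def.~2.1]{MS} whose basis is the real line. Our traps can be cut off at both ends, which gives traps among the open tunnels of \cite{MS} as well.
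\begin{define}
A \emph{tunnel} is a $C^3$ surface $S$, closed as a subset of $\br^3$, with a proper surjective submersion $B:S\to\br$ whose fibres are simple closed curves.
\end{define}
The robot moves in the interior of the tunnel. Very simple tunnels will suffice for the lower bounds.
\begin{define}
\label{def.pipe}
An \emph{axis} is a polygonal tree in $\br^3$ that consists of a \emph{main line}, infinite in both directions, and finite \emph{side branches}. Its edges have length at least $100$, and edges without a common vertex are at least $100$ apart. Each vertex is a \emph{cap} (one edge), an \emph{elbow} (two perpendicular edges), or a \emph{tee} (two opposite edges and a third one perpendicular to them).

A \emph{pipe tunnel} consists of the cylinders of radius $1$ about the edges of an axis, joined by standard fittings within distance $5$ of the vertices.
\end{define}
The three fittings are $C^\infty$ surfaces fixed once and for all: a disc, an annulus and a sphere with three holes. Each has the symmetries of its vertex. The elbow is a tube of radius $1$ about a curve of curvature at most $1/2$. The other two enclose the $1/2$-neighborhood of the axis.

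A pipe tunnel is diffeomorphic to $S^1\times\br$ and so is indeed a tunnel. Its curvatures are bounded by an absolute constant, and points within an absolute distance of it have a unique nearest point on it. A tunnel with a cap is not regular, since the tip of the cap is umbilic. We say that a pipe tunnel has \emph{complexity at most} $N\ge2$ if no side branch has more than $N$ caps.

For randomized controllers we need a slightly larger class. In a \emph{soft} pipe tunnel, the pipes may have any length and may be smoothly bent with curvature at most $1/2$. Also, a tee may be replaced by any stage of a fixed isotopy in which a short capped pipe sinks into the tee and leaves an elbow. The \emph{length} of a part of such a tunnel is the total length of its axis.
\begin{define}
\label{def.solve}
A controller \emph{solves} a tunnel from a given initial state if, for all admissible errors, the robot avoids collisions and its positions form an unbounded set.
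\end{define}
This asks much less than \cite[Def.~2.2]{MS}, where the progress must be eventually monotone. So the negative results apply to that objective too.

\section{Assumptions of theoretical analysis}
\label{sec.ass}
The robot is controlled at discrete instants. We fix $\rho\ge1$ and $\ve\in(0,10^{-3}]$.
\begin{assumption}
\label{a1}
At the pose $(\bp,\Omega)$, the controller receives the \emph{scan}
$$
\{\Omega^{-1}(\boldsymbol s-\bp):\boldsymbol s\in S,\ \|\boldsymbol s-\bp\|\le\rho\},
$$
a compass reading $\widehat\Omega\in SO(3)$, and a position reading $\widehat{\bp}\in\br^3$.
\end{assumption}
A controller that ignores $\widehat{\bp}$ is said to work \emph{without positioning}.
\begin{assumption}
\label{a2}
From these data and the current value of its memory, the controller produces a new value of the memory and a command $(\boldsymbol u,U)\in\br^3\times SO(3)$ with $\|\boldsymbol u\|\le1$. The commanded pose is $(\bp+\Omega\boldsymbol u,\Omega U)$.
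\end{assumption}
A deterministic controller is an arbitrary map of this kind. It need not be continuous or computable. A reflex has $m=1$. A randomized controller draws its output from a distribution that depends measurably on the same data. The \emph{state} of the robot is its pose together with the value of the memory.
\begin{assumption}
\label{a3}
Errors are \emph{admissible} if $\|\widehat\Omega-\Omega\|\le\ve$, $\|\widehat{\bp}-\bp\|\le\ve$, and the next pose is within $\ve$ of the commanded one. They may depend on the past, but not on future random choices of the controller.
\end{assumption}
A \emph{run} is a sequence of states generated in this way. It ends in a \emph{collision} if the position leaves the interior of the tunnel. The errors of the two readings do not accumulate, so the robot suffers no drift in its knowledge of its pose.

The scan is exact, except in Theorem~\ref{th3}. There we allow \emph{scan errors}: at each step the controller may receive the scan of $\Phi(S)$, where $\Phi$ is a diffeomorphism of $\br^3$ within $\ve$ of the identity in the $C^3$ norm.

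\section{Memory needed for navigation}
\label{sec.main}
Assumptions~\ref{a1}--\ref{a3} are in force from now on.
\begin{theorem}
\label{th1}
For every deterministic controller with $m<\infty$ memory values and every initial state, there is a pipe tunnel that the controller does not solve. The robot starts on the axis of a straight pipe, and the number of vertices is finite. The number of caps is at most
\begin{enumerate}[{\bf i)}]
\item $\exp(Cm^2)$, where $C$ depends only on $\ve$ and $\rho$;
\item $(m/\ve)^{C/\ve}$, where $C$ is absolute, if the controller works without positioning.
\end{enumerate}
\end{theorem}
The theorem also covers bounded analog memory, such as saturated integrators. Let the memory range over a compact metric space, and let its update be subject to an error $\ve$. Then the proof applies with $m$ equal to the size of an $\ve$-net, because the memory can be rounded whenever the pose is.

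In the next theorem the memory is a binary string, and we bound its length.
\begin{theorem}
\label{th2}
Let $\rho\ge20$.
\begin{enumerate}[{\bf i)}]
\item There is a deterministic controller without positioning that solves every pipe tunnel of finite complexity from any start on the axis of a straight pipe. If the complexity is at most $N$, it uses $O(\log N)$ bits and passes along each edge $O(N^5)$ times. It need not know $N$.
\item There is a deterministic controller with positioning that has the following property. Suppose that each interior point of a tunnel with $d<1$ has a unique nearest point on $S$. Let the robot start at the origin, and let a path of length at most $L$, where $L\ge2$, lead from there to $\bp$ within the set $\{d\ge0.6\}$. Then the robot comes within $0.02$ of $\bp$ without collisions, having used $O(\log^2L)$ bits.
\end{enumerate}
\end{theorem}
No polynomial time bound is claimed in ii).
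\begin{corr}
Fix $\ve\in(0,10^{-3}]$ and $\rho\ge20$. The least memory of a deterministic controller without positioning that solves all pipe tunnels of complexity at most $N$, from all starts on the axis of a straight pipe, is $\Theta(\log N)$ bits.
\end{corr}
Both the errors and the third dimension are responsible for this growth. If $\ve=0$, the robot can order the three directions at a tee lexicographically and leave by the one that cyclically follows the pipe of arrival. This is the usual walk around a tree, and it needs $O(1)$ bits. If the axis lies in a horizontal plane, taking the rightmost exit does the same in the presence of errors.

Tossing a coin at every tee also gets the robot out of a finite system of standard pipes, in polynomial expected time. This remedy fails when a side pipe may be so short that its presence is in doubt.
\begin{theorem}
\label{th3}
Let scan errors be allowed. For every randomized controller with finite memory and without positioning, and every initial state, there are $p,\gamma>0$ with the following property. For each large $L$, some soft pipe tunnel consists of two straight half-infinite pipes and a middle part of length at most $L$ such that, under suitable admissible errors, the robot starts in the middle part and with probability at least $p$ enters neither half-infinite pipe during $\exp(\gamma L)$ steps.
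\end{theorem}
Two matters are left open. With positioning, Theorem~\ref{th1} gives only $\frac12\log_2\log N-C$ bits, and we do not know the true order. Randomized controllers with positioning are not treated.

The theorems are proved in Sections~\ref{sec.p1}, \ref{sec.p2} and \ref{sec.p3}, respectively.

\section{General properties of pipe sections and technical facts}
\label{sec.tech}
We fix a deterministic controller and put $\ell:=100(\rho+1)$. Tunnels will be assembled from \emph{pieces} that meet at gates. A \emph{gate} is a horizontal cross-section of a vertical pipe such that, within distance $\ell$ of its center, the axis is a straight line. Pieces are kept so far apart that a robot in one of them sees only this piece and the straight pipes that continue it through its gates. Hence the runs inside a piece do not depend on the rest of the tunnel.

Consider the poses inside the pipe within distance $1$ of a gate. On each side of the gate we fix a finite $\ve/2$-net of such poses, counting the gate itself as part of the upper side. The nets of different gates are translates of each other and will be identified. A state whose pose lies in the net on a given side is an \emph{entry state} of the piece on that side. Each side has at most
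\begin{equation}
\label{M}
M:=\lceil Cm\ve^{-6}\rceil
\end{equation}
entry states, where $C$ is absolute.
\begin{define}
A \emph{table} of a piece assigns to each entry state an admissible run from it. This run either never leaves the piece through a gate, or stops at its first gate crossing in an entry state of the adjacent piece. Two tables \emph{agree} if they give the same outcome for every entry state, the outcome being the gate and state of leaving, or failure to leave.
\end{define}
Every piece has the \emph{nominal table}. In it all readings and motions are exact, except that at a gate crossing the pose is moved to a nearest point of the net, chosen by a fixed rule. Tables of the pieces of an assembly define a table of the assembly by concatenation of runs. The \emph{position error} of a table is the supremum of $\|\widehat{\bp}-\bp\|$ over its runs. It can be disregarded if the controller works without positioning.
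\begin{define}
A \emph{section} is a piece with exactly two gates: an \emph{inlet}, through which it is entered upwards, and an \emph{outlet}, through which it is left upwards. The \emph{outputs} of a table are the states in which its runs from the inlet leave through the outlet. Their number is the \emph{rank} of the table.
\end{define}
The rank never exceeds $M$. Our aim is to make it zero.
\begin{lemma}
\label{lem.series}
Let several sections be joined in series. If one of them has a table of rank at most $r$, then so does the whole, with the same position error.
\end{lemma}
\pf
Use nominal tables on the other sections. A run from the inlet to the outlet of the whole leaves the distinguished section upwards for the first time in one of its outputs. This output determines the rest of the run. \epf

\medskip
Let $R\ge\ell$, and let $K\ge4\pi/\ve$ be an integer. The \emph{fork} $P_t$ of half-width $R$, where $t=0,\dots,K$, is the following piece. A vertical pipe rises from an inlet to a tee. The two horizontal pipes of the tee have length $R$, turn upwards through elbows, and end in outlets $1$ and $2$ at equal heights. The horizontal offsets of these outlets from the inlet are
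$$
\pm R\bigl(\cos(\pi t/K),\sin(\pi t/K)\bigr).
$$
There are $2K$ possible places of an outlet, which we call \emph{sites}. The fork $P_K$ coincides with $P_0$, except that the numbers of the outlets are exchanged.
\begin{lemma}
\label{lem.imit}
{\bf i)} The fork $P_t$ has a table, with position error at most $2\pi R/K$, that agrees with the nominal table of $P_{t+1}$.
{\bf ii)} If a piece is translated by $\boldsymbol v$, each of its tables agrees with a table of the translate whose position error is larger by at most $\|\boldsymbol v\|$.
Both claims hold provided that the resulting position error is admissible or is disregarded.
\end{lemma}
\pf
For ii), translate the runs and give the controller the old readings.

For i), put $\theta:=\pi/K\le\ve/4$. Let $\Theta$ be the rotation through $-\theta$ about the vertical line through the inlet, so that $\Theta P_{t+1}=P_t$. Take a nominal run $g_0,g_1,\dots$ in $P_{t+1}$. Replace its first pose, and its last pose if it leaves through a gate, by their translates at the corresponding gates of $P_t$. Replace every other $g_i$ by $\Theta g_i$. Give the controller the old readings.

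Near a gate, the translation and $\Theta$ differ by a rotation through $\theta$ about the axis of a round pipe. So all scans are unchanged, and the controller issues the same commands. The compass error is at most $\theta$, and the position error is at most $2R\theta$. The motion is exact except at the first and last steps, where its error is at most $2\theta+\ve/2\le\ve$. \epf
\begin{lemma}
\label{lem.maps}
Let $f,f'$ be partial maps from $I$ to $J$, where $|I|,|J|\le r$. Suppose that every partial map obtained by using $f$ at some points and $f'$ at the others takes at least $r-\Delta$ values. Then after at most $11\Delta$ points are removed from $I$, the two maps are defined, equal and injective.
\end{lemma}
\pf
Each map is defined and injective on a set of at least $r-\Delta$ points. So both are defined and injective on a set $I'$ with $|I\setminus I'|\le2\Delta$. Suppose that they differ at $n$ points $q\in I'$. The arrows $f(q)\to f'(q)$ form disjoint paths and cycles without loops. Hence we can choose at least $n/3$ arrows no two of which are consecutive.

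Use $f'$ at the chosen points and $f$ elsewhere. Then the image of $I'$ misses the tails of the chosen arrows. Therefore $r-\Delta\le r-n/3+2\Delta$, and so $n\le9\Delta$. \epf

\medskip
Now we come to the main step. Place the fork $P_t$ on top of a section $\Sigma$. On each outlet place a translate of the same \emph{arm}, which consists of a section $A$ followed by a section $A'$. Let $D_t$ be this assembly with both arms capped. It is a dead end, whose only gate is the inlet of $\Sigma$. Let $X_{t,i}$ be the section obtained from $D_t$ by removing the cap of arm $i$.

Suppose that we have fixed a table of $\Sigma$, and tables of $A$ and $A'$ for each of the $2K$ sites. Let all of them have rank at most $r$ and position error at most $\eta$. In the next lemma, all tables and runs have position error at most $\eta+2\pi R/K$. This number is assumed not to exceed $\ve$, unless it is disregarded.
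\begin{lemma}
\label{lem.fork}
Suppose that every table of every $X_{t,i}$, and every table of the arm at any site, has rank at least $r-\Delta$. Then all but at most $26K\Delta$ outputs $q$ of $\Sigma$ are \emph{caught} by some $D_t$, i.e., some admissible run from $q$ never leaves $D_t$.
\end{lemma}
\pf
Let $I$ be the set of outputs of $\Sigma$. Let $F_t$ be the collection of tables in $D_t$ that consists of the fixed tables and the nominal tables of the fork and the caps. For $t<K$, define a second collection $F'_t$ in the same assembly. It agrees with $F_{t+1}$ on the fork and on both copies of $A$, and it equals $F_t$ elsewhere. It exists by Lemma~\ref{lem.imit}.

For $q\in I$, let $a_t(q)\in\{1,2\}$ be the arm in which the $F_t$-run from $q$ first reaches the outlet of $A$. It is undefined if this does not happen before the run leaves $D_t$. The tables of $A'$ and of the caps play no role in this definition. So for the $F'_t$-run, the corresponding arm is $a_{t+1}(q)$. Since $F_K$ is $F_0$ with the arms renumbered,
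\begin{equation}
\label{swap}
a_K(q)\ne a_0(q)\quad\text{whenever $a_0(q)$ is defined.}
\end{equation}

Fix $t<K$. Let $f_i(q)$ and $f'_i(q)$ be the states in which the $F_t$-run and the $F'_t$-run from $q$ first reach the top of arm $i$. Both are outputs of the same table of $A'$. A table of $X_{t,i}$ may follow the table of $\Sigma$ until an output $q$ is reached, and then use either $F_t$ or $F'_t$, depending on $q$. So Lemma~\ref{lem.maps} applies for $i=1,2$. After discarding at most $22\Delta$ states, we have $f_1=f'_1$ and $f_2=f'_2$, and these maps are defined and injective.

Take one of the two collections and one of the two arms. Call an output of $A$ \emph{bad} if the run from it fails to reach the top of this arm before returning to the fork. The table of the arm has rank at least $r-\Delta$, so at most $\Delta$ outputs are bad. Two remaining states $q$ cannot first reach an outlet of $A$ in the same arm and the same state, since their runs would merge and $f_1=f'_1$ is injective. So we may discard at most $4\Delta$ further states and assume that this first arrival is not bad under either collection.

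For each remaining $q$, both runs reach both tops, and they first do so in the same states $s_1=f_1(q)$ and $s_2=f_2(q)$. The $F_t$-run begins with the top of arm $a_t(q)$, and the $F'_t$-run begins with the top of arm $a_{t+1}(q)$. If these arms differ, one run contains a passage from $s_1$ to $s_2$ and the other a passage from $s_2$ to $s_1$. Alternating these passages keeps the robot in $D_t$ forever.

Over all $t<K$, we have discarded at most $26K\Delta$ states. For any other $q$, all $a_t(q)$ are defined, and by \eqref{swap} two consecutive ones differ. \epf

\section{Proof of Theorem~\ref{th1}}
\label{sec.p1}
A section has \emph{size $(w,H)$ at} $\bp$ if its inlet is centered at $\bp$, its outlet is $H$ directly above $\bp$, and its vertices are within horizontal distance $w$ of $\bp$, at heights between $\ell$ and $H-\ell$ above $\bp$. We put $w_j:=8^j\ell$ and
$$
K_j:=\begin{cases}\lceil4\pi/\ve\rceil&\text{without positioning,}\\ \lceil4\pi Mw_j/\ve\rceil&\text{with positioning,}\end{cases}
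\qquad r_0:=M,\qquad r_{j+1}:=r_j-\left\lceil\frac{r_j}{55K_j}\right\rceil .
$$
Let $J$ be the first index with $r_J=0$. Clearly $J\le M$.
\begin{lemma}
\label{lem.ind}
For each $j\le J$ there is $H_j$ such that, at every point $\bp$, some section of size $(w_j,H_j)$ has a table of rank at most $r_j$ and position error at most $j\ve/M$. This section has at most $n_j$ caps, where $n_0=0$ and
$$
n_{j+1}=7n_j+2\ \text{ without positioning},\qquad n_{j+1}=(8K_j+3)n_j+2\ \text{ with positioning.}
$$
\end{lemma}
\pf
For $j=0$ take a straight pipe. Suppose that the claim holds for some $j<J$. We drop the index $j$ and put $\Delta:=\lceil r/(55K)\rceil-1$. Then $55K\Delta<r$ and $r_{j+1}=r-\Delta-1$.

Place a section $\Sigma_0$ at height $3\ell$ above $\bp$. On it place a fork of half-width $5w$, and on the outlets of the fork place sections $\Sigma_1$ and $\Sigma_2$. These three sections and their tables are given by the induction hypothesis. The fork carries its nominal table.

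For each of $\Sigma=\Sigma_1$ and $\Sigma=\Sigma_2$, we prepare the assemblies of Lemma~\ref{lem.fork} with $R=2w$. Without positioning, $A$ and $A'$ are translates of one section given by the hypothesis. With positioning, $A$ is a series of $2K$ sections of size $(w,H)$. The $k$th of them is chosen by the hypothesis for the place that it occupies when the arm stands at the $k$th site. By Lemma~\ref{lem.series}, $A$ has a table of rank at most $r$ at every site. We build $A'$ likewise. In this case $2\pi R/K\le\ve/M$, so the position error stays within $(j+1)\ve/M$.

All vertices are within horizontal distance $8w$ of $\bp$, and the axes of parts that stand side by side are at least $2w$ apart. Each section used below can be completed to size $(8w,H_{j+1})$ at $\bp$, with a common $H_{j+1}$ independent of $\bp$. To do this, prolong its inlet and outlet vertically beyond its other parts. If they are off the vertical line through $\bp$, they are at least $3w$ away from it, and we bring them to it by two elbows. By Lemma~\ref{lem.series}, it thus suffices to find one section with a table of rank less than $r-\Delta$. Suppose that there is none. Then Lemma~\ref{lem.fork} applies to both $\Sigma_1$ and $\Sigma_2$.

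Cap $\Sigma_1$ and take the outlet of $\Sigma_2$ as the outlet of the whole. The composed table has rank at least $r-\Delta$. So there are at least $r-\Delta$ outputs of $\Sigma_0$ whose runs leave through the outlet in different states. For each of these runs, consider its first arrival at the outlet of $\Sigma_1$ or $\Sigma_2$. No two runs arrive on the same side in the same state, since they would merge. At least $(r-\Delta)/2$ of them arrive on the same side $i$.

Now extend $\Sigma_i$ to the dead end $D_t$, and take the outlet of $\Sigma_{3-i}$ as the outlet of the whole. The runs are unchanged up to their first arrivals. By Lemma~\ref{lem.fork}, for some $t<K$ at least
$$
x:=\frac{(r-\Delta)/2-26K\Delta}{K}
$$
of them are caught. Since $\Sigma_0$ has at most $r$ outputs, the resulting section has a table of rank at most $r-x$. Hence $x\le\Delta$. This gives $r\le(54K+1)\Delta\le55K\Delta$, a contradiction.

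Each section considered has at most two new caps. It contains at most $7$ sections of level $j$ without positioning, and at most $8K+3$ with positioning. \epf

\medskip
{\bf PROOF OF THEOREM~\ref{th1}.}
Take a vertical pipe whose axis passes through the initial position. At distance $\ell$ above this position, insert the section of Lemma~\ref{lem.ind} with $j=J$. At distance $\ell$ below it, insert the section given by the same construction with the vertical direction reversed. Continue both sections by straight pipes to infinity.

Let the robot move nominally between the two sections. Whenever it enters one of them, let it follow the table of rank $0$. It then returns, collides, or stays in that section forever. So the tunnel is not solved.

The tunnel has at most $2n_J$ caps. With positioning, $J\le M$ and $\log K_j\le CM$, where $C$ depends on $\ve$ and $\rho$. Hence $2n_J\le\exp(CM^2)$. Without positioning, $r_j\le M(1-1/(55K_0))^j$. Hence $J\le55K_0\ln M+1$, and $2n_J\le7^J$. Both estimates of the theorem now follow from \eqref{M}. \epf

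\section{Proof of Theorem~\ref{th2}}
\label{sec.p2}
{\bf PROOF OF i).}
The scan shows the center line of the current pipe and the whole of any fitting that the robot has reached. So with $O(1)$ bits the robot can follow the center line to within $O(\ve)$, pass elbows, and stop at the next cap or tee. The pipes at a tee make angles of at least $\pi/2$. So a compass direction rounded to a fixed finite set identifies one of them at any later visit to this tee.

Let $T_0$ be the axis. The \emph{nodes} of a tree are its points of degree $1$ or $3$, and they divide it into \emph{links}. A link is \emph{pendant} if it ends at a node of degree $1$. Let $T_{k+1}$ be obtained from $T_k$ by deleting the pendant links, keeping their ends of degree $3$. Each leaf of $T_{k+1}$ arises from two leaves of $T_k$. Hence $T_{k_*}$ is the main line for $k_*:=\lfloor\log_2N\rfloor+1$.

We define a procedure $\mathrm{Walk}_k$. Started in a direction along $T_k$, it brings the robot to the next node of $T_k$, and it reports the degree of this node and the pipe of arrival. If there is no such node, it runs forever. The procedure $\mathrm{Walk}_0$ has just been described.

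At a node of degree $3$ in $T_k$, the robot can \emph{probe} a link. It calls $\mathrm{Walk}_k$ along the link, notes whether the far node has degree $1$, and calls $\mathrm{Walk}_k$ back. It returns to the same node without counting anything.

The procedure $\mathrm{Walk}_{k+1}$ calls $\mathrm{Walk}_k$, which arrives at a node of degree $3$ in $T_k$. It stores the three directions and probes the two links other than that of arrival. If exactly one of them is pendant, it repeats these actions along the other. If both or neither are pendant, it reports a node of $T_{k+1}$ of degree $1$ or $3$, respectively. Each level of this recursion stores $O(1)$ bits.

The controller works in stages $k=0,1,\dots$, beginning stage $k$ with a direction along $T_k$. It calls $\mathrm{Walk}_k$. If it arrives at a leaf, it turns back and calls $\mathrm{Walk}_k$ once more. It is then at a node of degree $3$, where it probes the links until it finds one that is not pendant. Such a link exists because one of the three leads towards infinity. This link gives the direction for stage $k+1$. Since $T_{k_*}$ has no nodes, some stage $k\le k_*$ never ends. So $O(\log N)$ bits are used.

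Let $c_k$ be the largest number of calls of $\mathrm{Walk}_k$ along one link of $T_k$. A call of $\mathrm{Walk}_{k+1}$ walks this link at most three times, and only if its own link contains an end of the given one. At most six links of $T_{k+1}$ do so. Stage $k$ itself adds at most four calls. Thus $c_k\le18c_{k+1}+4$ and $c_{k_*}\le1$, whence $c_0=O(18^{k_*})=O(N^5)$. The robot never stops and passes along each edge finitely often, so it tends to infinity. \epf

\medskip
{\bf PROOF OF ii).}
The robot moves between interior points of the lattice $0.01\,\bz^3$. Such a point is \emph{safe} if $d\ge0.49$, and \emph{clear} if $d\ge0.51$. A \emph{route} is a sequence of safe points in which consecutive points are at most $0.15$ apart. Its steps are called \emph{hops}. Using its readings, the robot performs a hop to within $3\ve$. Before the hop it can test the destination by comparing the estimated value of $d$ with $0.5$. This test accepts all clear points and only safe ones. Its result may differ between visits, so an accepted route need not be accepted on the way back. We remedy this by the following fact:
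\begin{equation}
\label{back}
\begin{array}{c}
\text{the ends of a route of $n$ hops are joined by a route of $2n+2$ hops}\\
\text{whose intermediate points are clear.}
\end{array}
\end{equation}

Indeed, uniqueness of the nearest point implies that $d$ is $C^2$ on $\{0<d<1\}$ and grows at unit rate along the normals there. It also implies that the eigenvalues of the Hessian of $d$ lie in $[-1/(1-d),1/d]$. So the map $\bp\mapsto\bp+\max\{0,0.6-d(\bp)\}\nabla d(\bp)$ takes $\{d\ge0.4\}$ into $\{d\ge0.6\}$ and multiplies the lengths of curves by at most $1.5$. Every hop lies in $\{d\ge0.4\}$. Apply this map to the points of the route and to the midpoints of its hops, and round the images to the lattice. Consecutive points obtained in this way are less than $0.14$ apart. The first and last of them are within $0.12$ of the ends of the route. This proves \eqref{back}.

We define a procedure $\mathrm{Try}(v,n)$, which is called at a safe point $u$. It may be told that $v$ is already known to be safe. It will have two properties:
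\begin{itemize}
\item It either fails and ends at $u$, or succeeds and ends at $v$. In the second case some route of at most $n$ hops joins $u$ to $v$.
\item It succeeds if there is such a route with clear intermediate points, and $v$ is clear or known to be safe.
\end{itemize}
If $v=u$, it succeeds at once. For $n\le16$, it searches through all sequences of at most $n$ hops. It stores the current sequence, and it tests neither backward hops nor a destination known to be safe.

For $n>16$, write $n=n_1+\dots+n_4$ with $n_i\le\lceil n/4\rceil$, and put $v_0:=u$, $v_4:=v$. For each triple $v_1,v_2,v_3$ of lattice points within distance $n$ of $u$, call $\mathrm{Try}(v_i,n_i)$ for $i=1,\dots,4$. If all four calls succeed, stop. If one fails, undo the successful ones in reverse order and pass to the next triple. The $i$th call is undone by $\mathrm{Try}(v_{i-1},2n_i+2)$, with $v_{i-1}$ known to be safe. This succeeds by \eqref{back}. Since $2n_i+2\le3n/4$, both properties follow by induction. The recursion has depth $O(\log n)$, and each level stores $O(\log n)$ bits.

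For $n=1,2,4,\dots$, the controller calls $\mathrm{Try}(v,n)$ for every lattice point $v$ within distance $n$ of the origin. After a success it returns by $\mathrm{Try}(0,2n+2)$. Rounding points of the given path yields a route of $O(L)$ hops through clear points. So its end is reached while $n=O(L)$. \epf

\section{Proof of Theorem~\ref{th3}}
\label{sec.p3}
Now a table assigns to each entry state a rule for choosing the errors, and hence a probability distribution of the outcome. Failure to leave the piece is called \emph{death}. Nominal tables are defined as before, and Lemma~\ref{lem.imit} holds with the same proof. A mixture of tables of one piece is a table, and the weights may depend on the entry state. We place the robot just above a gate and add its pose to the net, so that its initial state $q_0$ is an entry state.

Consider soft sections that lie between the planes of their gates and are straight pipes within distance $\ell$ of these planes. A \emph{word} is such a section together with a table, provided that the section can be deformed to a straight pipe by a smooth isotopy through such sections. Words $u,w$ joined in series form a word $uw$. Two words are \emph{neighbors} if their tables agree with two tables of one word's section.
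\begin{lemma}
\label{lem.chain}
Any two words are joined by a finite chain of neighbors.
\end{lemma}
\pf
Any table is a neighbor of the nominal one. Two close stages of an isotopy are related by a diffeomorphism that is $C^3$-close to the identity and is a translation near each gate. Apply it to the positions of the nominal runs in one stage. Keep the attitudes, and give the controller the old scans. If the stages are close enough, the errors are admissible, and we obtain a table of the other stage. By compactness, finitely many such steps lead to a straight pipe of a fixed length. \epf

\medskip
Let $Q$ be the set of entry states on both sides of a gate. The two-sided infinite stack of copies of a word $w$ defines a Markov chain on $Q\times\bz$, with death. It projects to a chain on $Q$. A recurrent class $c\subset Q$ is \emph{mobile} if some cycle in it has nonzero displacement. In this case the connected components of $c\times\bz$ in the transition graph are called \emph{channels}.

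A channel is closed under transitions, admits no death, and meets every gate. From each of its states, arbitrarily distant gates can be reached. The channels correspond bijectively if we regard the stack as having a longer period, or record the states at further gates inside the words. We do both freely. The \emph{drift} of a channel is the mean displacement per transition under the stationary law of the projected chain.

Choose a word $e$ with the least possible number $\kappa$ of channels. After replacing $e$ by a power, each of its channels has the form $c\times\bz$. Below, ``recurrent'', ``transient'' and ``class'' refer to the chain of $e$ on $Q$. There is $b_0>|Q|$ such that:
\begin{enumerate}[{\bf a)}]
\item From any state, death or a recurrent state can be reached within $b_0$ transitions.
\item For each mobile class $c$ there is a sign $\sigma$ with the following property. If $q,q'\in c$ and $\sigma(i'-i)\ge b_0$, then $(q',i')$ can be reached from $(q,i)$ without going more than $b_0$ gates outside the interval between $i$ and $i'$. If the drift is nonzero, $\sigma$ can be taken as its sign.
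\end{enumerate}
Claim b) holds because the displacements of the closed walks at $q$ form a semigroup with greatest common divisor $1$. This semigroup contains all large integers of any sign that occurs in it, and they can be obtained by concatenating closed walks of bounded length.

Put $b:=6b_0$. Let $u$ be a word and $n>b$. In the stack of $e^nue^n$, a \emph{block} is a finite series of consecutive copies of $e$ on the main line that includes the $2n$ copies between two successive copies of $u$. A gate of a block is \emph{deep} if it is at least $b$ gates away from both ends of the block.
\begin{lemma}
\label{lem.channel}
The stack of $e^nue^n$ has exactly one channel $Z_c(u)$ for each mobile class $c$, and no others. This channel is invariant under the shift by one period. At every deep gate, its recurrent states are exactly the states of $c$.
\end{lemma}
\pf
Fix a block, and call the gates at least $3b_0$ away from its ends its \emph{core}. Let $i$ be a gate at least $4b_0$ away from the ends. By a), every channel contains a recurrent state within $b_0$ gates of $i$. Any recurrent state of a channel in the core lies in a mobile class, since otherwise the robot would be confined to at most $|Q|$ gates. By b), two states of the same mobile class in the core have a common descendant. So they cannot lie in different channels.

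Hence there are at most $\kappa$ channels, and by minimality there are exactly $\kappa$. It follows that each channel meets exactly one class $c$ in the core, and it does so near every gate $i$ as above. Take $i$ at distance $4b_0$ from the appropriate end and apply b). This shows that the channel contains all states of $c$ at all deep gates.

It remains to show that each channel carries the same class in successive blocks. This is true for $u=e$. Let $u,u'$ be neighbors, and let $u''$ be their mixture with equal weights. Under $u$, some path leads from the class $c$ in one block to a recurrent state at a deep gate of an adjacent block. This path is also possible under $u''$. So the property holds for $u$ if and only if it holds for $u''$. The same is true for $u'$ and $u''$, and Lemma~\ref{lem.chain} completes the proof. \epf
\begin{lemma}
\label{lem.drift}
For every mobile class $c$ and every $n>b$, there is a word $u$ for which $Z_c(u)$ has nonzero drift.
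\end{lemma}
\pf
Suppose that the drift is always zero. By the Poisson equation for a finite irreducible chain, $Z_c(u)$ carries a harmonic function $h_u$ that increases by $1$ under the shift by one period. It is unique up to an additive constant. Fix $q\in c$, let $i$ be a gate between two periods, and let $i+1$ be the gate one copy of $e$ above it. Put
$$
\delta(u):=h_u(q,i+1)-h_u(q,i).
$$

Let $u,u',u''$ be as in the previous proof, with transition operators $P,P',P''$, and let $h:=h_{u''}$. At one entry state $s$ of $u''$ that lies in $Z_c(u'')$, change the weights of the mixture to $2/3$ and $1/3$. The channel remains the same set. Its drift becomes a positive multiple of $(Ph-P'h)(s)$, so this number is zero. Together with $P''h=h$, this gives $Ph=P'h=h$ on $Z_c(u'')$.

The set $Z_c(u'')$ is closed under $P$ and $P'$, is invariant under the shift, and meets $Z_c(u)$ and $Z_c(u')$. So it contains them both. By uniqueness, $\delta(u)=\delta(u'')=\delta(u')$. By Lemma~\ref{lem.chain}, $\delta$ is constant. But for $u=e^k$, the shift by one copy of $e$ adds a constant to $h_u$, and so $\delta(e^k)=1/(2n+k)$. This is a contradiction. \epf

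\medskip
{\bf PROOF OF THEOREM~\ref{th3}.}
Start the robot from $q_0$ in the stack of $e$. If it can die or enter a class that is not mobile, then with positive probability it never leaves a fixed finite stack, and we are done. Otherwise it can reach a mobile class $c$ within $b_0$ transitions. Apply Lemma~\ref{lem.drift} with $n=2b$, and replace $e$ by $e^nue^n$ and $c$ by the class corresponding to $Z_c(u)$. By Lemma~\ref{lem.channel}, the new word also has $\kappa$ channels, all invariant under the shift. So everything above applies to it, with a new $b$. Now $c$ is reachable from $q_0$ and has nonzero drift. We assume that the drift is upward, since otherwise the construction below can be turned upside down.

{\it Choice of a fork.}
Take forks so wide that stacks of $e$ on their outlets stay far apart throughout the deformation of $e$ to a straight pipe. Attach infinite stacks of $e$ to the inlet and to both outlets of a fork with a table $\phi$. Let the robot start in the class $c$ at any gate at least $b$ gates below the fork. Let $\Lambda(\phi)\subset\{1,2\}$ be the set of arms in which the reachable heights are unbounded.

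For a large even $n$, let $u_i$ be this fork with arms $e^n$, where arm $3-i$ is capped and arm $i$ is prolonged above the cap by a few more copies of $e$. This is a word. Indeed, we can lengthen arm $i$, straighten both arms, unbend and withdraw the capped one, and straighten what remains. Let $Z_i:=Z_c(u_i)$, with the gates in both arms recorded. We claim that for large $n$,
\begin{equation}
\label{both}
i\in\Lambda(\phi)\ \Longrightarrow\ \text{all states of $c$ at the middle gate of arm $i$ belong to $Z_{3-i}$.}
\end{equation}
Indeed, fix a path from the class $c$ below the fork to the gate $2b$ of arm $i$. For large $n$, it lies in $Z_i$. By a) and Lemma~\ref{lem.channel}, it can be continued to a state of $c$ in that arm. By b), it can be continued further to any state of $c$ at the gate $n/2$. The whole path avoids the tops of the arms. So it is also a path for $u_{3-i}$, and it starts in $Z_{3-i}$. This proves \eqref{both}.

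Call the following two events \emph{rare}: the robot makes $\lfloor n/4\rfloor$ consecutive transitions through copies of $e$ in transient states; or it descends by $\lfloor n/4\rfloor$ gates while moving through copies of $e$ in the class $c$. The chain on $Q$ is finite and the drift is upward. So the probability that a rare event begins at a given transition is at most $C\exp(-\beta n)$, for some $C,\beta>0$ independent of $n$. We shall use the following observation.

\smallskip\noindent
$(*)$ {\it A robot that stays in $Z_1\cup Z_2$ cannot descend from the gate $n/2$ below the fork to the gate $n$ below it without a rare event.}
\smallskip

\noindent
This holds since all these gates are deep, so the states on the way are first transient and then in $c$.

Let $\phi_t$ be the nominal table of $P_t$. Suppose first that $\Lambda(\phi_t)$ is empty for some $t$. Use $e^nu_1$ as the middle part of the tunnel, and start the robot $\lfloor n/4\rfloor$ gates below the fork. With a positive probability independent of $n$, it enters $c$ within $b_0$ transitions and so stays in $Z_1$. For large $n$ it cannot reach the top, and by $(*)$ it cannot reach the bottom without a rare event.

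Suppose now that all $\Lambda(\phi_t)$ are nonempty. The set $\Lambda(\phi_K)$ is obtained from $\Lambda(\phi_0)$ by exchanging $1$ and $2$. Hence $\Lambda(\phi_t)\cup\Lambda(\phi_{t+1})=\{1,2\}$ for some $t$. By Lemma~\ref{lem.imit}, the fork $P_t$ has a table $\phi$ that is the mixture of $\phi_t$ and $\phi_{t+1}$ with equal weights. It satisfies $\Lambda(\phi)=\{1,2\}$.

{\it The trap.}
The middle part of the tunnel begins with a stack of $e$ of a sufficiently large fixed length, in the middle of which the robot starts. On it we place the fork with the table $\phi$ and two arms $e^n$. Arm $2$ leads out of the middle part. On arm $1$ we place a second copy of the same fork, with two capped arms $e^n$. The sets $Z_1$ and $Z_2$ will refer to this second fork.

As in the proof of \eqref{both}, a fixed path leads from $q_0$ to the class $c$ high in arm $1$ of the first fork. The drift is upward. So with a positive probability independent of $n$, the robot reaches the gate $n/2$ below the second fork in the class $c$. Its state is then in $Z_1$.

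If the state is in $Z_i$, it remains there until the robot reaches the middle gate of arm $i$ of the second fork or returns to the first fork. On reaching that middle gate, the robot is in a recurrent state unless a rare event has occurred. By Lemma~\ref{lem.channel}, this state is in $c$. By \eqref{both}, it belongs to $Z_{3-i}$, and the argument repeats with $3-i$ in place of $i$. Thus the robot stays in $Z_1\cup Z_2$. By $(*)$, it cannot return to the first fork before a rare event occurs.

In both cases the middle part has length $O(n)$, and with probability bounded away from zero the robot cannot leave it before a rare event. The probability that a rare event begins within $\exp(\beta n/2)$ transitions tends to zero as $n\to\infty$. Each transition takes at least one step, and the theorem follows. \epf

\end{document}
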